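\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{The Exact Lifetime of a Sensor Coding Matrix for Generic Linear Plants Under Adaptive Data Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplying sensor outputs by a secret matrix is an inexpensive defense against false data injection. An eavesdropper can learn the matrix, so it has to be replaced, and this paper determines how often. We consider a linear Gaussian plant with $n$ states, $p$ sensors and a public observer-based controller. The attacker rewrites every sensor packet, drives $m$ actuators without amplitude limit, may offset the initial state, and reads the control input through arbitrarily small noise. For almost every plant with $m<p$ and $n>\binom{p-m}{2}+m$, a public refresh period $N$ can be made secure if and only if $\sum_{t=1}^{N}\max\{p-t,0\}>mN$. When the inequality holds, Gaussian matrices expose every attack that causes large estimation errors on a fixed fraction of the steps, with exponentially small error probabilities. When it fails, an attack that never estimates the matrix defeats every distribution of matrices and every detector, over any finite horizon. Against one compromised actuator, such a plant can keep a matrix for exactly $\binom p2-1$ steps, although the attacker may know the matrix after $p$ steps. We also obtain exact generic criteria for block-diagonal coding and for unpredictable refresh times.
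\end{abstract}

\section{Introduction}
A cyber-physical system is monitored through the same network that an attacker can use to mislead it. An attacker who knows the plant model can inject data that leave the residues of a Kalman filter small while the estimation error grows~\cite{mo}. With access to the actuators as well, the attacker can take over the plant and cancel the evidence in the sensor channel~\cite{smith,teixeira}.

Miao, Zhu, Pajic and Pappas~\cite{miao} proposed to transmit $\Sigma y_k$ in place of the measurement $y_k$, where $\Sigma$ is a secret invertible matrix. This adds no coordinates to the packet and leaves the control performance unchanged. They showed that it exposes injection sequences designed for the uncoded system. For an attacker who adapts to the code, they suggested replacing $\Sigma$ before it can be estimated, and chose the period by a heuristic that simulates one estimation algorithm. They left distributed coding for future work. This raises the questions of whether coding is secure against \emph{all} adaptive attackers, and for how long one matrix can be used.

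Changing secret parameters have since been used in distributed estimation~\cite{huang}, moving target defense~\cite{griffioen} and multiplicative watermarking~\cite{ferrari}. Khojasteh et al.\ bound the success of attackers who first have to learn the plant~\cite{khojasteh}. Damera and Baras study the timing of re-keying in encrypted control~\cite{damera}. Dynamic watermarking gives guarantees against arbitrary sensor attacks, at the price of perturbing the control input~\cite{kumar}. Bai et al.\ study stealthiness against arbitrary detectors without coding~\cite{bai}. To our knowledge, no necessary and sufficient condition on the refresh period of a coding matrix was known.

We find that the period is not determined by the time needed to learn the matrix. Let $(s)_+=\max\{s,0\}$. After seeing $t$ packets under one matrix, the attacker can safely forge only their linear combinations. The first $t$ true outputs must therefore span the same subspace as the first $t$ false ones. This imposes $(p-t)_+$ linear constraints on the plant at the $t$-th step, while the actuators supply $m$ free inputs per step. The attacker can prepare for the next matrix by steering the plant, so for a plant with enough states the balance over a whole period decides the outcome.

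The contributions are the following.
\begin{enumerate}
\item We prove that this count is exact for almost every plant (Theorem~\ref{thm:main}). For a full coding matrix, $1\le m<p$ and $n>\binom{p-m}2+m$, the secure periods are those with $N\le N^*$, where
\begin{equation}\label{eq:nstar}
N^*=\begin{cases}\big\lceil p(p-1)/(2m)\big\rceil-1,& 2m<p-1,\\ 2(p-m-1),& 2m\ge p-1.\end{cases}
\end{equation}
The theorem also covers sensors that are coded in separate groups, and attacks on the sensors alone.
\item Under a rank condition, we prove that Gaussian coding matrices are secure against every adaptive attacker in our model, even one who is told the uncoded measurements (Theorem~\ref{thm:secure}).
\item Under a generically complementary condition, we construct an attack that defeats every distribution of matrices and every detector (Theorem~\ref{thm:attack}). It uses large actuator inputs and an offset of the initial state. The offset is not needed to violate security if the controller is stable and the plant is controllable from the compromised actuators (Proposition~\ref{prop:start}).
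\item For almost every plant with sensors coded in $g$ groups, some coding scheme is secure if and only if $p-g\ge\min\{n,m+1\}$. In that case, refreshing at unpredictable times is secure at any positive rate (Corollary~\ref{cor:possible}).
\end{enumerate}

Several ideas come from earlier work. Our attack extends the constant scaling attacks of Ueda and Blevins~\cite{ueda}, and Alisic et al.~\cite{alisic} combine intercepted ciphertexts linearly to attack encrypted control. That a linear key authenticates only a subspace is familiar from network coding~\cite{agrawal}. The proofs use the standard technique of conditioning a Gaussian matrix on adaptive queries~\cite{bayati}, and the Schoenberg--Whitney theorem on splines~\cite{sw,deboor}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:attack} constructs the attack, and Section~\ref{sec:secure} proves security. Section~\ref{sec:life} shows that the two results meet. Sections~\ref{sec:ex} and~\ref{sec:con} contain examples and conclusions.

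\section{System and Attack Model}\label{sec:model}
\subsection{Linear system and coding model}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Ea_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_0=\bar x_0+x^a,
\end{equation}
with $x_k\in\R^n$ and $y_k\in\R^p$. The attacker chooses $x^a$ and $a_k\in\R^m$, where $0\le m\le n$. The cases considered in~\cite{miao} are $E=B$ and $m=0$. The variables $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $\bar x_0\sim\mathcal N(0,P)$ are independent. Here $R\succ0$, and $P$ is the steady-state prediction covariance of the Kalman filter, which we assume exists. Put $S=CPC^\top+R$ and $K=PC^\top S^{-1}$.

The sensors form $g$ groups of sizes $p_1,\dots,p_g$, and a superscript $i$ denotes the part belonging to group $i$. The transmitted packet is
\[
Y_k=\Sigma_ky_k,\qquad \Sigma_k=\operatorname{diag}(\Sigma^1_k,\dots,\Sigma^g_k).
\]
The matrices $\Sigma_k$ are invertible, random, and independent of all other sources of randomness. A full coding matrix is the case $g=1$. The scheme has \emph{lifetime} $N$ if $\Sigma_k$ is constant on each \emph{epoch} $\{jN,\dots,jN+N-1\}$. The \emph{age} of the matrix at step $k$ is $t(k)=1+(k\bmod N)$, and the epoch of $k$ starts at $k^-=k-t(k)+1$. In \emph{Gaussian coding}, the entries of all blocks are drawn independently from $\mathcal N(0,1)$ in each epoch.

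The receiver gets a packet $Y'_k$, decodes $y'_k=\Sigma_k^{-1}Y'_k$, and computes
\begin{equation}\label{eq:ctrl}
z_k=y'_k-C\hat x_k,\qquad u_k=L(\hat x_k+Kz_k),\qquad \hat x_{k+1}=(A+BL)(\hat x_k+Kz_k),
\end{equation}
with $\hat x_0=0$ and $A+BL$ Schur stable. The estimation error is $e_k=x_k-\hat x_k$. We write $\PP_0$ for probabilities without attack. Under $\PP_0$, the residues $z_k$ are i.i.d.\ $\mathcal N(0,S)$ and independent of the matrices.

\subsection{Adaptive attack model}
The attacker knows \eqref{eq:plant}, \eqref{eq:ctrl}, the refresh schedule, the distribution of the matrices and the detector. It has private randomness and unlimited computing power. It first chooses $x^a$. Then, at each step $k$, it
\begin{enumerate}
\item observes $Y_k$ and also the uncoded measurement $y_k$;
\item chooses any packet $Y'_k$;
\item observes $\tilde u_k$, which is $u_k$ plus independent $\mathcal N(0,\sigma^2I)$ noise, for a fixed $\sigma>0$;
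\item chooses any input $a_k$.
\end{enumerate}
All choices are measurable functions of its observations and its randomness. Since $R\succ0$, this attacker almost surely knows $\Sigma_k$ exactly once $t(k)\ge\max_ip_i$.

\subsection{Secure and breakable schemes}
A \emph{detector} with horizon $T$ is any measurable rule that decides from $(\Sigma_k,y'_k)_{k<T}$ whether to raise an alarm. These data determine everything that the receiver knows.

\begin{definition}\label{def:secure}
A coding scheme is \emph{secure on a set of times} $\mathcal T$ if, for every $\delta>0$, there are $M,c_0>0$ with the following property. For all sufficiently large $T$, some detector satisfies $\PP_0(\text{alarm})\le e^{-c_0T}$ and, for every attack,
\[
\PP\big(\text{no alarm, and }\|e_k\|>M\text{ for at least $\delta T$ steps }k\in\mathcal T\cap[0,T)\big)\le e^{-c_0T}.
\]
It is \emph{secure} if this holds with $\mathcal T$ the set of all times.
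\end{definition}

\begin{definition}\label{def:break}
The lifetime $N$ is \emph{breakable} if, for every coding scheme with lifetime $N$ and all $T,M,\epsilon>0$, some attack has the following two properties.
\begin{enumerate}
\item The law of $(\Sigma_k,y'_k)_{k<T}$ is within $\epsilon$ in total variation of its law under $\PP_0$.
\item With probability at least $1-\epsilon$, $\|e_k\|>M$ for all $k<T$.
\end{enumerate}
\end{definition}

Against such an attack, the detection probability of any detector exceeds its false alarm probability by at most $\epsilon$. A scheme with a breakable lifetime is therefore not secure on any set of times of positive density.

\begin{remark}
A free initial state is a usual convention for undetectable attacks~\cite{pasqualetti}. Here it represents an attacker who was in the loop before time $0$, for instance by knowing earlier matrices. The noise level $\sigma$ may be arbitrarily small. It prevents the controller from acting as an exact decoder of arbitrarily small test vectors. The coding matrices are the defender's only secret, so there is no watermark in $u_k$.
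\end{remark}

\section{Stealthy Injection Without Estimating the Coding Matrix}\label{sec:attack}
\subsection{Two conditions on the plant}
For a step $k$ and a group $i$, let
\[
I^i_k=\{k^-,\dots,k^-+\min\{t(k),p_i\}-1\}.
\]
Let $r=(r_0,\dots,r_{T-1})\in\R^{pT}$ be a sequence of false measurements that the attacker wishes to deliver. Consider the equations
\begin{equation}\label{eq:flag}
\xi_{k+1}=A\xi_k+E\alpha_k\quad(k<T-1),\qquad
C^i\xi_k=\sum_{s\in I^i_k}\gamma^i_{k,s}\,r^i_s\quad(k<T,\ i\le g).
\end{equation}
The unknowns are the scalars $\gamma^i_{k,s}$ and the vector $\theta=(\xi_0,\alpha_0,\dots,\alpha_{T-2})\in\R^{n+m(T-1)}$. Let $\mathcal O_T$ be the matrix of the map $\theta\mapsto(C\xi_k)_{k<T}$, and write the stacked sums in \eqref{eq:flag} as $G_T(r)\gamma$. The solutions $(\theta,\gamma)$ form the kernel of
\[
H_T(r)=\begin{bmatrix}\mathcal O_T&-G_T(r)\end{bmatrix}.
\]
The entries of this matrix are polynomials in $(A,E,C,r)$.

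\begin{definition}
Fix the groups and the lifetime. The plant is \emph{rigid with window $J$} if $H_J(r)$ has full column rank for some $r$. It is \emph{flexible} if, for every $T$ and almost every $r$, \eqref{eq:flag} has a solution in which every $\gamma^i_{k,s}$ is nonzero.
\end{definition}

\subsection{The attack}
\begin{theorem}\label{thm:attack}
If the plant is flexible for lifetime $N$, then $N$ is breakable. The attack observes only the coded packets $Y_k$.
\end{theorem}
\begin{proof}
The attacker simulates the unattacked closed loop in advance. This gives a private sample $r$ from the law of $(y_k)_{k<T}$ under $\PP_0$, which is a nondegenerate Gaussian law. It then projects a private standard Gaussian vector onto $\ker H_T(r)$. Almost surely, the result is a solution of \eqref{eq:flag} with all $\gamma^i_{k,s}\ne0$, and each family $(r^i_s)_{s\in I^i_k}$ is linearly independent. In particular, $\xi_k\ne0$ for all $k$.

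For the ages up to $p_i$ in one epoch, \eqref{eq:flag} relates the vectors $C^i\xi_k$ to the vectors $r^i_k$ by a triangular matrix with nonzero diagonal. Hence $(C^i\xi_s)_{s\in I^i_k}$ and $(r^i_s)_{s\in I^i_k}$ have the same span. This span contains $r^i_k$, because either $k\in I^i_k$ or the span is $\R^{p_i}$. The attacker can therefore compute scalars with
\[
r^i_k=\sum_{s\in I^i_k}\mu^i_{k,s}\,C^i\xi_s .
\]
For parameters $\lambda,\eta>0$ and private i.i.d.\ vectors $\omega_k\sim\mathcal N(0,I)$, the attack is
\begin{equation}\label{eq:attack}
x^a=\lambda\xi_0,\qquad a_k=\lambda\alpha_k,\qquad
Y'^{\,i}_k=\frac1\lambda\sum_{s\in I^i_k}\mu^i_{k,s}Y^i_s+\eta\,\omega^i_k .
\end{equation}
It is causal, since $s\le k$ for $s\in I^i_k$.

Under this attack $x_k=\lambda\xi_k+\bar x_k$, where $\bar x_{k+1}=A\bar x_k+Bu_k+w_k$. All packets combined in \eqref{eq:attack} were coded by the same matrix, so
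\[
y'^{\,i}_k=r^i_k+\frac1\lambda\sum_{s\in I^i_k}\mu^i_{k,s}(C^i\bar x_s+v^i_s)+\eta(\Sigma^i_k)^{-1}\omega^i_k .
\]
Condition on all sources of randomness except $\omega$. By \eqref{eq:ctrl}, $\bar x_s$ is then an affine function of $y'_0,\dots,y'_{s-1}$. Stacking the steps, with $\Sigma=\operatorname{diag}(\Sigma_k)_{k<T}$, we obtain
\begin{equation}\label{eq:stack}
y'=(I-W/\lambda)^{-1}\big(r+b/\lambda+\eta\Sigma^{-1}\omega\big).
\end{equation}
Here $W$ is strictly lower triangular, and neither $W$ nor $b$ depends on $\lambda$ or $\eta$.

Fix $\eta$ and let $\lambda\to\infty$. The conditional law of \eqref{eq:stack} is Gaussian. Its mean and covariance converge to those of $r+\eta\Sigma^{-1}\omega$, whose conditional covariance is nonsingular. The conditional laws thus converge in total variation. By dominated convergence, the law of $(\Sigma,y')$ converges in total variation to that of $(\Sigma,r+\eta\Sigma^{-1}\omega)$.

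Next condition on $\Sigma$ alone and let $\eta\to0$. Since $r$ is a nondegenerate Gaussian vector, the same argument shows that the latter law converges in total variation to the law of $(\Sigma,r)$. This is the law under $\PP_0$. A small $\eta$ followed by a large $\lambda$ therefore gives the first property in Definition~\ref{def:break}.

Finally, $e_k=\lambda\xi_k+(\bar x_k-\hat x_k)$. By \eqref{eq:stack}, the term in parentheses converges almost surely as $\lambda\to\infty$. Hence $\min_{k<T}\|e_k\|\to\infty$ almost surely, which gives the second property.
\end{proof}

\subsection{When the attacker cannot offset the initial state}
The attacker can also reach the required state through the actuators. It then runs a one-time risk, which depends on neither the duration nor the size of the damage.

\begin{proposition}\label{prop:start}
Suppose that the plant is flexible for lifetime $N$, that $(A,E)$ is controllable, and that the controller matrix $\Phi=(A+BL)(I-KC)$ is Schur stable. Put $k_0=N\lceil n/N\rceil$. For every scheme with lifetime $N$, there is a function $f$, with $f(q)\to0$ as $q\to0$, such that for all $T>k_0$ and $M,\epsilon>0$ some attack with $x^a=0$ has the following properties.
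\begin{enumerate}
\item Every detector with false alarm probability at most $q\in(0,1)$ raises an alarm with probability at most $f(q)+\epsilon$.
\item With probability at least $1-\epsilon$, $\|e_k\|>M$ for $k_0\le k<T$.
\end{enumerate}
In particular, no such scheme is secure, even against attacks with $x^a=0$.
\end{proposition}
\begin{proof}
Prepare the attack of Theorem~\ref{thm:attack} for the horizon $T-k_0$. For $k<k_0$, send $Y'_k=\omega_k$, and apply $\lambda$ times an input sequence that steers $(A,E)$ from $0$ to $\xi_0$. From step $k_0$ on, run the prepared attack. The preceding proof gives the second property. It also shows that the law of $(\Sigma,y')$ can be brought within $\epsilon$ of the law $\mathbb Q$ under which $y'_k=\Sigma_k^{-1}\omega_k$ for $k<k_0$ and $y'_{k_0+k}=r_k$.

Under $\mathbb Q$, we have $z_{k_0+k}=\tilde z_k-C\Phi^k\hat x_{k_0}$. Here the simulated residues $\tilde z_k$ are i.i.d.\ $\mathcal N(0,S)$ and independent of the first $k_0$ steps. Given the matrices, the Kullback--Leibler divergence of $\mathbb Q$ from $\PP_0$ is therefore at most
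\[
h=h_1+\tfrac12\sum_{k\ge0}\EE_{\mathbb Q}\big[\|S^{-1/2}C\Phi^k\hat x_{k_0}\|^2\,\big|\,\Sigma\big],
\]
where $h_1$ is the divergence between the two nondegenerate Gaussian laws of the first $k_0$ measurements. The number $h$ is finite and depends only on $\Sigma_0,\dots,\Sigma_{k_0-1}$.

For $\ell>0$, replace the conditional law of $\mathbb Q$ by that of $\PP_0$ on the event $\{h>\ell\}$. The resulting law has divergence at most $\ell$ from $\PP_0$. The data processing inequality gives
\[
\mathbb Q(\text{alarm})\le\PP(h>\ell)+\frac{\ell+\log2}{\log(1/q)} .
\]
Let $f(q)$ be the right-hand side with $\ell=\sqrt{\log(1/q)}$.
\end{proof}

\section{Gaussian Coding for Detecting Adaptive Injection}\label{sec:secure}
We now show that an attacker who faces Gaussian coding must essentially restrict itself to linear combinations of packets. A component outside their span decodes to a heavy-tailed vector, whereas genuine measurements have Gaussian tails.

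\subsection{Packets outside the observed span}
Let $V^i_k=\operatorname{span}\{y^i_s:k^-\le s\le k\}$. Split $Y'^{\,i}_k$ into its orthogonal projection onto $\Sigma^i_kV^i_k$ and a remainder. Decoding the two parts gives
\begin{equation}\label{eq:split}
y'_k=\pi_k+\Delta_k,\qquad \pi^i_k\in V^i_k,\qquad \Sigma^i_k\Delta^i_k\perp\Sigma^i_kV^i_k .
\end{equation}
The vector $\pi_k$ can be computed from $Y'_k$ and the pairs $(y_s,Y_s)$, without further knowledge of $\Sigma_k$.

\begin{lemma}\label{lem:tail}
Let $\Sigma$ be an almost surely invertible random matrix that is fixed on a subspace $V$ and standard Gaussian on $V^\perp$. Let $f\perp\Sigma V$ and $\pi$ be fixed vectors, and put $\Delta=\Sigma^{-1}f$. Then, for $0<s\le\tau$,
\[
\PP(\|\Delta\|>s)\le\frac{2\tau}{s}\,\PP(\|\pi+\Delta\|>\tau).
\]
\end{lemma}
\begin{proof}
Assume $f\neq0$, and rotate the range so that only the last coordinate of $f$ is nonzero. The last row of $\Sigma$ then vanishes on $V$, so it is a centered Gaussian vector independent of the other rows. Condition on the other rows. They determine the line that contains $\Delta$, and the last equation gives $\Delta=b/\chi$ with a fixed vector $b$ and $\chi\sim\mathcal N(0,1)$.

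The function $x\mapsto\PP(|\chi|<x)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $\PP(\|\Delta\|>\tau)\ge(s/\tau)\PP(\|\Delta\|>s)$. Moreover, $\Delta$ is symmetric and $\max\{\|\pi+\Delta\|,\|\pi-\Delta\|\}\ge\|\Delta\|$. Hence $\PP(\|\pi+\Delta\|>\tau)\ge\frac12\PP(\|\Delta\|>\tau)$.
\end{proof}

Lemma~\ref{lem:tail} does not apply directly in closed loop, because earlier forgeries leak information about the matrix through the control input. The next lemma accounts for this leakage.

\begin{lemma}\label{lem:epoch}
For Gaussian coding with lifetime $N$, there is a constant $\kappa\ge1$ such that, for every attack, every epoch and all $0<\eta\le1\le\tau$,
\[
\PP\big(\max_k\|\Delta_k\|>\eta\,\big|\,\mathcal F\big)\le\frac{\kappa\tau}{\eta}\,
\PP\big(\max_k\|y'_k\|>\tau\,\big|\,\mathcal F\big)^{2^{-N}} .
\]
The maxima are over the epoch, and $\mathcal F$ is generated by the initial state, the attacker's private randomness and everything that happens before the epoch.
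\end{lemma}
\begin{proof}
Condition on $\mathcal F$, number the steps of the epoch $t=1,\dots,N$, and let $\Sigma$ be its matrix. Introduce an auxiliary experiment $\PP^\circ$, with the same attack strategy, in which the controller is fed $\pi_t$ instead of $y'_t$. In both experiments, $Y'_t$, $\pi_t$, $\Delta_t$ and $y'_t=\pi_t+\Delta_t$ are the same functions of the transcript
\[
\mathcal Z_t=(\Sigma,\ y_1,\tilde u_1,w_1,\ \dots,\ y_{t-1},\tilde u_{t-1},w_{t-1},\ y_t).
\]
Let $d_t$ be the total variation distance between the two laws of $\mathcal Z_t$, and put
\[
h=\PP(\max_t\|y'_t\|>\tau),\qquad b_t=h+d_t,\qquad \epsilon_t=\EE^\circ\min\{1,\|\Delta_t\|\}.
\]
Then $h=b_1\le b_2\le\dots\le b_N\le2$, and $\PP^\circ(\|y'_t\|>\tau)\le b_t$.

Under $\PP^\circ$, each of $y_t,\tilde u_t,w_t$ is generated from fresh noise and from earlier data that involve $\Sigma$ only through the packets $Y_l=\Sigma y_l$. Condition on $(y_l,Y_l)_{l\le t}$ and $(\tilde u_l,w_l)_{l<t}$. By induction on $t$, the blocks $\Sigma^i$ are then independent, fixed on $V^i_t$, and standard Gaussian on $(V^i_t)^\perp$. Indeed, each new packet reveals each block on at most one further direction, which is chosen without reference to the unrevealed part. The conditioning also fixes $Y'_t$ and $\pi_t$. Applying Lemma~\ref{lem:tail} to each block and averaging gives, for $0<s\le1$,
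\begin{equation}\label{eq:blocks}
\PP^\circ(\|\Delta_t\|>s)\le\sum_{i=1}^g\PP^\circ(\|\Delta^i_t\|>s/g)\le\frac{2g^2\tau}{s}\,\PP^\circ(\|y'_t\|>\tau).
\end{equation}
Since $\min\{1,x\}\le\sqrt x$, integration over $s\in(0,1)$ yields
\begin{equation}\label{eq:eps}
\epsilon_t\le3g\sqrt{\tau b_t}.
\end{equation}

Now extend $\mathcal Z_t$ by drawing, in order, $\tilde u_t\sim\mathcal N(u_t,\sigma^2I)$, then $w_t$, then $y_{t+1}\sim\mathcal N(Cx_{t+1},R)$. For equal transcripts, the values of $u_t$ and $x_{t+1}$ in the two experiments differ by fixed linear functions of $\Delta_1,\dots,\Delta_t$. For Gaussian laws with a fixed nonsingular covariance, the total variation distance is at most a constant times the distance between the means. Thus $d_{t+1}\le d_t+\kappa_1\sum_{l\le t}\epsilon_l$, where $\kappa_1$ depends only on the system, $N$ and $\sigma$.

Together with \eqref{eq:eps} and $b_t\le\sqrt{2b_t}$, this gives $b_{t+1}\le\kappa_2\sqrt{\tau b_t}$ for a constant $\kappa_2\ge1$. By induction,
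\[
b_t\le\kappa_2^2\,\tau\,h^{2^{1-t}},\qquad\text{and so}\qquad\epsilon_t\le3g\kappa_2\,\tau\,h^{2^{-t}} .
\]
Markov's inequality gives $\PP(\max_t\|\Delta_t\|>\eta)\le d_N+\eta^{-1}\sum_t\epsilon_t$, which proves the lemma.
\end{proof}

\subsection{A detector with two counters}
\begin{theorem}\label{thm:secure}
If the plant is rigid with window $J$ for lifetime $N$, then Gaussian coding with lifetime $N$ is secure on $\{k:t(k)\le J\}$. In particular, it is secure if $J\ge N$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of $r\in\R^{pJ}$ for which $H_J(r)$ has full column rank. Some maximal minor is a nonzero polynomial in $r$, so $\Omega$ is open and its complement is null.

Given $\delta$, fix $\beta\in(0,1)$ with $J(2+5J)\beta<\delta/2$. We consider the complete epochs in $[0,T)$ and the windows $W_j=\{jN,\dots,jN+J-1\}$ contained in their union. There are at most $T$ of each, and an epoch meets at most $J$ windows. Put $\zeta_j=(\hat x_{jN},(y'_k)_{k\in W_j})$. Distances between such data are measured by the largest Euclidean norm of a component.

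\emph{Step 1: the detector.} Under $\PP_0$, the sequence $(\hat x_k,y_k)$ is the output of a stable filter driven by the residues. The $\zeta_j$ are therefore centered Gaussian vectors with uniformly bounded covariance. Given the past, $(y_k)_{k\in W_j}$ is a translate of a unit triangular transform of $(z_k)_{k\in W_j}$, so its density is bounded uniformly in $j$. Hence there is a compact set $\mathcal K\subset\R^n\times\Omega$ with $\PP_0(\zeta_j\notin\mathcal K)\le\beta$ for all $j$. Choose $\eta\in(0,1]$ such that the closed $2\eta$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\R^n\times\Omega$.

Put $h_0=(\beta\eta/(\kappa\tau))^{2^N}$. This decreases only polynomially in $\tau$, so we can fix $\tau\ge1$ such that, in every epoch,
\[
\PP_0\big(\max_k\|y_k\|>\tau-1\big)\le\beta h_0/2 .
\]
Call an epoch \emph{loud} if it contains a step with $\|y'_k\|>\tau$. Call a window \emph{irregular} if $\operatorname{dist}(\zeta_j,\mathcal K)>\eta$. The detector raises an alarm if more than $\beta h_0T$ epochs are loud or more than $2\beta T$ windows are irregular.

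\emph{Step 2: false alarms.} Under $\PP_0$, the two counts are at most
\[
\sum_{\text{epochs}}\min\{1,(\max_k\|y_k\|-\tau+1)_+\}
\qquad\text{and}\qquad
\sum_j\min\{1,\operatorname{dist}(\zeta_j,\mathcal K)/\eta\}.
\]
The mean of each sum is at most half of its threshold. A stable filter has finite $\ell^2$ gain, so each sum is an $O(\sqrt T)$-Lipschitz function of the standard Gaussian vector $(S^{-1/2}z_k)_{k<T}$. A $\Lambda$-Lipschitz function of such a vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2\Lambda^2)}$~\cite{blm}. The false alarm probability is therefore exponentially small in $T$.

\emph{Step 3: without an alarm, most windows are good.} Fix any attack. Let $X_j$ indicate that epoch $j$ contains a step with $\|\Delta_k\|>\eta$, and let $Z_j$ indicate that it is loud. Let $\mathcal F_j$ be the past of this epoch, as in Lemma~\ref{lem:epoch}. If $\EE[Z_j|\mathcal F_j]\le h_0$, that lemma gives $\EE[X_j|\mathcal F_j]\le\beta$. Otherwise $\EE[Z_j|\mathcal F_j]/h_0>1$. In both cases,
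\[
\EE[X_j-Z_j/h_0\mid\mathcal F_j]\le\beta .
\]
By the Azuma--Hoeffding inequality, $\sum_jX_j\le2\beta T+h_0^{-1}\sum_jZ_j$ except with exponentially small probability, uniformly over attacks. If there is no alarm, this bound is at most $3\beta T$.

Choose $M_1$ so that an epoch contains a noise vector $w_k$ or $v_k$ of norm above $M_1$ with probability at most $\beta$. By Hoeffding's inequality, at most $2\beta T$ epochs do so, except with exponentially small probability.

Call a window \emph{good} if it is not irregular and all its steps satisfy $\|\Delta_k\|\le\eta$ and $\|w_k\|,\|v_k\|\le M_1$. Outside the two exceptional events, if there is no alarm, at most $(2+5J)\beta T$ windows fail to be good.

\emph{Step 4: the error is bounded in a good window.} Let $W_j$ be good, and put $\pi=(\pi_k)_{k\in W_j}$. Then $(\hat x_{jN},\pi)\in\mathcal K'$, so $H_J(\pi)$ has full column rank. In particular, the vectors $\pi^i_s$, $s\in I^i_k$, are linearly independent. By \eqref{eq:split} they lie in $V^i_k$, whose dimension is at most $\min\{t(k),p_i\}=|I^i_k|$. They therefore span $V^i_k$, which contains the \emph{true} measurement $y^i_k$. Thus
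\[
(y_k)_{k\in W_j}=G_J(\pi)\gamma\quad\text{for some }\gamma .
\]
On the other hand, \eqref{eq:plant} gives $(y_k)_{k\in W_j}=\mathcal O_J\theta+b$. Here $\theta=(x_{jN},a_{jN},\dots,a_{jN+J-2})$, and $b$ is a fixed linear function of the $u_k,w_k,v_k$ in the window. By \eqref{eq:ctrl}, the $u_k$ and $\hat x_k$ in the window are fixed linear functions of $\zeta_j\in\mathcal K'$. So these vectors, and hence $b$, are bounded.

We have $H_J(\pi)(\theta,\gamma)=-b$, and the least singular value of $H_J$ has a positive minimum on the compact set $\mathcal K'$. Hence $\theta$ is bounded. It follows that $\|e_k\|\le M$ throughout $W_j$, where $M$ depends on neither $j$, $T$ nor the attack.

Apart from at most $N+J$ final steps, every $k<T$ with $t(k)\le J$ lies in a window. So at most $J(2+5J)\beta T+N+J$ of these steps have $\|e_k\|>M$. This is less than $\delta T$ for large $T$.
\end{proof}

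\subsection{When the refresh times are unpredictable}
In \emph{Gaussian coding at rate} $\rho\in(0,1]$, a new Gaussian matrix is drawn at step $0$ and, independently with probability $\rho$, at each later step. The attacker is told of a refresh when it occurs, and no earlier.

\begin{proposition}\label{prop:random}
If the plant is rigid for lifetime $1$, then Gaussian coding at any rate $\rho>0$ is secure. This holds even if $\sigma=0$.
\end{proposition}
\begin{proof}
Let $J$ be the window. At a refresh step, take $V^i_k=\operatorname{span}\{y^i_k\}$ in \eqref{eq:split}. The new matrix has not yet influenced the controller, so \eqref{eq:blocks} holds in the actual experiment, conditionally on the past. This gives the bound of Lemma~\ref{lem:epoch} for that step, with $N=1$ and $\kappa=2g^2$.

Repeat the proof of Theorem~\ref{thm:secure} with $N=1$ and with $\delta'=\rho^J\delta/3$ in place of $\delta$, setting $X_k=0$ at steps without a refresh. Call $k$ a \emph{checkpoint} if all of $k,\dots,k+J-1$ are refresh steps. Step 4 applies to the windows that start at checkpoints. So, except with exponentially small probability, either there is an alarm or at most $\delta'T$ checkpoints $k<T$ have $\|e_k\|>M$.

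The error $e_k$ is determined before the $J$ refresh decisions that make $k$ a checkpoint. Apply the Azuma--Hoeffding inequality to each residue class of $k$ modulo $J$. Except with exponentially small probability, the number of checkpoints $k<T$ with $\|e_k\|>M$ is at least
\[
\rho^J\,\#\{k<T:\|e_k\|>M\}-\delta'T .
\]
Together the two bounds give $\#\{k<T:\|e_k\|>M\}\le2\delta T/3$.
\end{proof}

\section{The Lifetime of a Coding Matrix}\label{sec:life}
The results so far hold for every plant that satisfies their hypotheses. We now show that almost every plant is either rigid or flexible, and that a count decides which. Define
\[
c(t)=\sum_{i=1}^g(p_i-t)_+,\qquad D(T)=\sum_{k=0}^{T-1}c(t(k)).
\]
For generic $r$, \eqref{eq:flag} imposes $D(T)$ constraints on the $n+m(T-1)$ entries of $\theta$. The same matrices $(A,E,C)$ occur at every step, so it is not evident that these constraints are as independent as the count permits. We establish this with a plant whose outputs are samples of a spline.

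\subsection{A plant with maximal ranks}
Let $\psi_j$ be the B-spline of degree $n-1$ with knots $j-n,\dots,j$. It is positive on $(j-n,j)$ and vanishes outside $[j-n,j]$. We use the following form of the Schoenberg--Whitney theorem~\cite{sw,deboor}. \emph{For nonintegers $s_1<\dots<s_q$ and integers $j_1<\dots<j_q$, the matrix $[\psi_{j_\nu}(s_\mu)]_{\mu,\nu\le q}$ is nonsingular if and only if $j_\mu-n<s_\mu<j_\mu$ for all $\mu$.}

\begin{lemma}\label{lem:spline}
For all $n,p\ge1$ and $0\le m\le n$, there is a triple $(A,E,C)$ with the following property. For any $T$, select any $\ell_k$ of the $p$ rows of $\mathcal O_T$ that belong to step $k$. The selected rows are linearly independent whenever
\begin{equation}\label{eq:hall}
\sum_{k=a}^b\ell_k\le n+m(b-a)\qquad\text{for all }0\le a\le b<T .
\end{equation}
\end{lemma}
\begin{proof}
For $m=0$, take $A=\operatorname{diag}(1,2,\dots,2^{n-1})$ and $C_{lj}=2^{(j-1)l/(p+1)}$. Then $\mathcal O_T$ is a Vandermonde matrix with the distinct nodes $2^{k+l/(p+1)}$, and at most $n$ rows are selected.

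For $m\ge1$, let $A$ discard the first $m$ coordinates of the state and shift the rest forward. Let $E$ write the input into the last $m$ coordinates. Then $\xi_k=(\theta_{mk+1},\dots,\theta_{mk+n})$. With $C_{lj}=\psi_j(l/(p+1))$, we get
\[
(C\xi_k)_l=\sum_j\theta_j\,\psi_j\Big(mk+\frac l{p+1}\Big).
\]
The splines that are nonzero at this point are exactly those with $mk+1\le j\le mk+n$.

Order the selected rows by their sample points, and let $k_\mu$ be the step of the $\mu$-th row. Define
\[
j_\mu=\max_{\nu\le\mu}\,(mk_\nu+1+\mu-\nu).
\]
This sequence is strictly increasing, and $j_\mu\ge mk_\mu+1$. By \eqref{eq:hall}, $\mu-\nu+1\le n+m(k_\mu-k_\nu)$ for $\nu\le\mu$, so $j_\mu\le mk_\mu+n$. By the Schoenberg--Whitney theorem, the selected rows and the columns $j_\mu$ form a nonsingular submatrix.
\end{proof}

\begin{lemma}\label{lem:generic}
For Lebesgue-almost every $(A,E,C)$, the following holds for every grouping of the sensors and every lifetime. If
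\begin{equation}\label{eq:count}
D(T)\ge n+m(T-1)
\end{equation}
for some $T\ge1$, then the plant is rigid, with the least such $T$ as window. Otherwise it is flexible.
\end{lemma}
\begin{proof}
Since $c$ is nonincreasing, the sum of $c(t(k))$ over any $l$ consecutive steps is at most $D(l)$.

We first evaluate ranks at one point. Take the plant of Lemma~\ref{lem:spline}. For $t(k)\le p_i$, let $r^i_k$ be the $t(k)$-th standard basis vector of $\R^{p_i}$. The columns of $G_T(r)$ are then distinct standard basis vectors of $\R^{pT}$. At step $k$, they leave $c(t(k))$ rows uncovered.

Suppose that $J$ is the least solution of \eqref{eq:count}. Select all uncovered rows of $\mathcal O_J$ at the steps $k<J-1$. Select enough uncovered rows at step $J-1$ to reach a total of exactly $n+m(J-1)$. The minimality of $J$ makes this possible, and it gives \eqref{eq:hall} on all shorter intervals. The selected rows thus form a nonsingular square matrix. Hence $\mathcal O_J\theta=G_J(r)\gamma$ forces $\theta=0$, and then $\gamma=0$. So $H_J(r)$ has full column rank.

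Suppose instead that $D(l)+1\le n+m(l-1)$ for all $l\ge1$. Fix $T$ and delete any one column of $G_T(r)$. This uncovers one more row, and the uncovered rows still satisfy \eqref{eq:hall}. They are therefore independent in $\mathcal O_T$. So $H_T(r)$, with that column deleted, has full row rank.

Each of these rank statements says that a certain minor is a nonzero polynomial in $(A,E,C,r)$. For almost every $(A,E,C)$, that minor remains a nonzero polynomial in $r$. There are countably many minors to consider, so one null set of plants covers them all.

In the first case this proves rigidity. In the second case, for almost every $r$, each column of $G_T(r)$ is a combination of the other columns of $H_T(r)$. No coordinate $\gamma^i_{k,s}$ then vanishes identically on $\ker H_T(r)$. A real vector space is not a finite union of proper subspaces, so the plant is flexible.
\end{proof}

\subsection{The exact criterion}
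Define the critical state dimension
\[
n_0=\max_{t\ge1}\Big\{\sum_{s=1}^tc(s)-m(t-1)\Big\}.
\]

\begin{theorem}\label{thm:main}
For Lebesgue-almost every $(A,E,C)$, the following holds for all $B,Q,R,L,\sigma$ allowed in Section~\ref{sec:model}, every grouping of the sensors and every lifetime $N$.
\begin{enumerate}
\item If $n>n_0$ and $\sum_{t=1}^Nc(t)>mN$, then Gaussian coding with lifetime $N$ is secure.
\item If $n>n_0$ and $\sum_{t=1}^Nc(t)\le mN$, then the lifetime $N$ is breakable.
\item If $n\le n_0$, then Gaussian coding with lifetime $N$ is secure on the refresh times $\{0,N,2N,\dots\}$. In particular, $N$ is not breakable.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $F(T)=D(T)-m(T-1)$, so that \eqref{eq:count} reads $F(T)\ge n$. We have $F(T)\le n_0$ for $T\le N$, and
\[
F(T+N)=F(T)+\sum_{t=1}^Nc(t)-mN .
\]
In the first case, \eqref{eq:count} holds for large $T$ and fails for $T\le N$. By Lemma~\ref{lem:generic}, the plant is rigid with a window $J>N$, and Theorem~\ref{thm:secure} applies.

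In the second case, $F(T)\le n_0<n$ for all $T$. The plant is flexible, and Theorem~\ref{thm:attack} applies.

In the third case, $t(k)\le k+1$ gives $D(T)\ge\sum_{s\le T}c(s)$. So $F(T)\ge n_0\ge n$ for some $T$. The plant is rigid, and Theorem~\ref{thm:secure} covers the steps of age $1$.
\end{proof}

\begin{corollary}\label{cor:full}
Let $g=1$, $m<p$ and $n>\binom{p-m}2+m$. For almost every plant with $m\ge1$, Gaussian coding is secure for every $N\le N^*$, with $N^*$ as in \eqref{eq:nstar}, and every $N>N^*$ is breakable. For almost every plant with $m=0$ and $p\ge2$, Gaussian coding is secure for every finite $N$.
\end{corollary}
\begin{proof}
Here $n_0=m+\sum_{s\ge1}(p-m-s)_+=\binom{p-m}2+m$. The average $N^{-1}\sum_{t\le N}c(t)$ is nonincreasing in $N$. It equals $p-(N+1)/2$ for $N\le p$, and $p(p-1)/(2N)$ for $N\ge p$. Comparing it with $m$ gives both statements.
\end{proof}

\begin{corollary}\label{cor:possible}
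For almost every plant, the following holds. If $p-g\ge\min\{n,m+1\}$, then Gaussian coding is secure at every rate $\rho\in(0,1]$. Otherwise no coding scheme with these groups is secure, however its matrices and refresh times are distributed.
\end{corollary}
\begin{proof}
For $N=1$ we have $D(T)=(p-g)T$. So \eqref{eq:count} has a solution exactly when $p-g\ge n$ or $p-g>m$. In that case, Lemma~\ref{lem:generic} and Proposition~\ref{prop:random} apply. Otherwise the lifetime $1$ is breakable. Every sequence of coding matrices has lifetime $1$. Since the attack then combines no packets from different steps, its proof is unchanged when the detector also knows the refresh times.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
\subsection{A two-dimensional plant}
The plant simulated in~\cite{miao} has
\[
A=\begin{bmatrix}0.8&0\\0.5&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0.5\end{bmatrix},\qquad C=\begin{bmatrix}2&0.5\\0&1\end{bmatrix}.
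\]
The heuristic used there suggests a period of $5$ against sensor injection. We check our two conditions directly, for $g=1$.

Suppose first that only the sensors are attacked. With $T=N+1$, \eqref{eq:flag} requires $C\xi_0$ to be a multiple of $r_0$, and $CA^N\xi_0$ to be a multiple of $r_N$. Since $A$ and $C$ are invertible, for generic $r$ this forces $\xi_0=0$ and then $\gamma=0$. By Theorem~\ref{thm:secure}, Gaussian coding is secure for every finite lifetime.

Now let $E=B$ and $N=1$. The row vector $\ell=[1\ \ {-2}]$ has kernel $\operatorname{span}(B)$. For almost every $r$, a solution of \eqref{eq:flag} with all $\gamma_k\ne0$ is therefore
\[
\xi_k=\gamma_kC^{-1}r_k,\qquad\gamma_0=1,\qquad\gamma_{k+1}=\gamma_k\,\frac{\ell AC^{-1}r_k}{\ell C^{-1}r_{k+1}} .
\]
By Theorem~\ref{thm:attack}, even a new matrix at every step does not protect this plant. The attacker steers the plant along $\lambda\xi_k$, divides the $k$-th packet by $\lambda\gamma_k$, and adds a little noise.

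\subsection{The cost of distributed coding}
Table~\ref{tab} evaluates Theorem~\ref{thm:main} for $p=10$ and $n=40$. In every entry $n_0\le37<n$.

\begin{table}[h]
\centering
\caption{Largest secure lifetime for almost every plant with $p=10$ and $n=40$. A zero means that no lifetime is secure.}\label{tab}
\begin{tabular}{l|ccccccccc}
Compromised actuators $m$&1&2&3&4&5&6&7&8&9\\\hline
One group of ten&44&22&14&11&8&6&4&2&0\\
Two groups of five&19&9&6&4&3&2&1&0&0\\
Five groups of two&4&2&1&1&0&0&0&0&0
\end{tabular}
\end{table}

The learning time is a misleading guide in both directions. For $m=1$, a full matrix can stay in use for $44$ steps, although the attacker knows it exactly from the tenth step on. For $m=8$, a lifetime of $3$ is breakable, although three packets reveal the matrix only on a three-dimensional subspace.

\section{Conclusion}\label{sec:con}
For almost every linear plant with $n>n_0$, we have determined exactly which public refresh periods make sensor coding secure in the model of Section~\ref{sec:model}, for both full and block-diagonal matrices. The criterion compares the constraints imposed by a new matrix with the inputs available to the attacker during its lifetime. For $n\le n_0$, every period is secure at the refresh times, but we do not exclude excursions between them.

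The constants in the security proof deteriorate quickly with $N$, and practical bounds on the detection delay remain to be found. The exact lifetime also remains open when the attacker reads the control input without noise, when the actuators saturate, and when coding is combined with a watermark.

\end{document}
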